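# The Price of Decentralization in Learning Linear Quadratic Control over an Additive Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of $N$ agents regulates an unknown linear Gaussian system with $n$ states and $d$ inputs. Each agent observes one block of the state, and the actions add. With a known model, this team does as well as a central controller. We determine what it loses when the model must be learned and the dynamics may be coupled. Suppose the blocks have equal size at least $Nd$, the input reaches them evenly, and the agents may exchange $b$ bits. For large horizons $T$, the minimax regret is then, up to constant factors,**

$$d\sqrt{nT}+\min\Big\{d\sqrt{NnT},\ \frac{Nd^2nT}{b}\Big\}.$$

**Thus decentralization costs a factor $\sqrt N$, and removing this factor takes order $Nd\sqrt{nT}$ bits. The optimal algorithm without communication uses the plant itself to compute covariance-vector products. The lower bound covers all nonlinear signaling strategies and holds even when the input matrix is known.**

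## I. Introduction

Teams of robots, vehicles or generators often regulate one plant while each member measures only part of it. If the model is unknown, such a team has two handicaps: it acts on partial information, and it learns from partial information. The first is classical [2]. The second is hard to measure, because the two are usually entangled.

Wang, Heydaribeni, Koushanfar and Javidi [1] studied a linear quadratic (LQ) model that isolates the second handicap. The actions of the agents add, so a team that knows the model can implement the centralized optimal gain. For two agents with decoupled dynamics, their algorithm FedCE identifies the subsystems locally and exchanges the estimates $\mathcal O(T^{1/4})$ times. They give an $\mathcal O(\sqrt T)$ regret bound, and infer from simulations that sublinear regret requires communication. Their model raises a basic question: can the team learn as well as a central controller, and how much must it communicate to do so?

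The centralized benchmark is known. Certainty equivalence has regret of order $\sqrt T$ [3], the optimal rate is $d\sqrt{nT}$ up to logarithms [4], and polylogarithmic regret is possible when the input matrix is known [5]. If one encoder sees the whole state, $\mathcal O(\log T)$ bits preserve square-root regret [6]. For teams, square-root bounds are available under nested information structures [7], [8], and [7] proves linear regret in a model without communication where the agents cannot signal through the plant. These results do not give the optimal dependence on the number of agents, the dimensions or the communication budget.

In this paper we allow any number of agents and arbitrary unknown coupling. The optimal gain then depends on correlations between blocks that no agent observes together. Our contributions are the following.

- We give an algorithm, AirCE, that sends no messages and has regret $\mathcal O(d\sqrt{\Phi(B)T})$. Here $\Phi(B)$ is the value of an explicit convex program in the input matrix. Given a stabilizing gain, communication is therefore not needed for square-root regret, in the model of [1] or in the coupled model.
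- We prove a matching lower bound for each $B$ in a broad class. For equal blocks of size at least $Nd$, no placement of bounded actuators avoids regret of order $d\sqrt{NnT}$.
- We obtain the minimax formula in the abstract for every budget, with no logarithmic gap. In particular, $o(\sqrt T)$ bits do not improve the rate. This covers the communication schedule of FedCE at any polylogarithmic number of bits per exchange.

Several ideas come from earlier work. Signaling through a plant goes back to Witsenhausen [2]; see [9], [10] for systems with known dynamics and [11] for an analogue in bandits. Using an additive channel to compute sums is over-the-air computation [12]. The van Trees inequality [13] was applied to LQ regret in [14]. Our Lemma 4 is a Fisher-information form of the inequality of Hadar, Liu, Polyanskiy and Shayevitz [15] for interactive correlation estimation, and [16] treats cross-covariance matrices. In those estimation problems the channel is separate from the data. Here the plant supplies both, and using it as a channel causes regret.

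Section II recalls the centralized theory and Section III defines the problem. Sections IV and V present and analyze AirCE. Section VI proves the lower bounds and the minimax formula.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Information is in nats unless stated otherwise.

Positive constants $c,C$ depend only on the number $\kappa$ in Assumption 1, and never on $N,n,d,T,b$. In the algorithm and its analysis, $\mathcal O(\cdot)$ and the phrase "large $T$" may depend on the dimensions and the model class, but are uniform over the class. The symbol $\tilde{\mathcal O}$ also hides powers of $\log T$. An event has *overwhelming probability* if it fails with probability $\mathcal O(T^{-p})$ for every $p$.

## II. Preliminaries

### A. Centralized control with a known model

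Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(1)=0, \tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^d$, and the $w(t)$ are independent $\mathcal N(0,I_n)$. The step cost is $c(t)=x(t)^\top Qx(t)+u(t)^\top Ru(t)$, with $Q,R\succ0$.

For stabilizable $\theta=(A,B)$, let $P$ be the unique positive definite solution of

$$P=Q+A^\top PA-A^\top PB\Psi^{-1}B^\top PA,\qquad \Psi=R+B^\top PB. \tag{2}$$

The optimal policy is $u=Kx$ with $K=K(\theta)=-\Psi^{-1}B^\top PA$. Its average cost is $\operatorname{tr}P$.

### B. Centralized control with an unknown model

The regret of a policy is $\mathcal R_\theta(T)=\mathbb E\sum_{t=1}^Tc(t)-T\operatorname{tr}P$. Put $v(t)=u(t)-Kx(t)$. Completing the square in (2) gives, for square-integrable inputs,

$$\mathcal R_\theta(T)=\sum_{t=1}^T\mathbb E\,v(t)^\top\Psi v(t)-\mathbb E\,x(T+1)^\top Px(T+1). \tag{3}$$

We use the following result of Simchowitz and Foster.

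**Fact 1** ([4, Theorem 1]): *Let $Q\succeq I$ and $R=I$. Let $\theta$ be stabilizable with $\nu_0=\sigma_{\min}(A+BK)/\|\Psi\|>0$. For every neighborhood of $\theta$ and all large $T$, the minimax regret over that neighborhood is at least a universal constant times $\min\{1,\nu_0^2\}\|P\|^{-2}d\sqrt{nT}$.*

## III. Problem Statement: Decentralized LQ control with unknown coupled dynamics

Split the state into blocks $x_i\in\mathbb R^{n_i}$, $i=1,\dots,N$, and let $B_i$ be the corresponding block row of $B$. Agent $i$ observes $x_i(t)$ and chooses $u_i(t)\in\mathbb R^d$. The plant receives

$$u(t)=u_1(t)+\dots+u_N(t).$$

The agents know $Q,R,T$ and share a random seed $\omega$, independent of the noise. They observe neither the costs nor each other's actions.

After acting at time $t$ and before observing the next state, they may exchange binary strings over point-to-point links, in finitely many rounds. An agent's actions and messages are arbitrary measurable functions of the seed, its observations and the messages it has received.

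**Definition 1 (Budget):** *Let $M_i$ be the record of all strings sent or received by agent $i$, with their times and addresses. A policy has budget $b$ if $\sum_iH(M_i\mid\omega)\le2b$ bits on every plant under consideration.*

A protocol that sends $b$ bits in prearranged slots has budget $b$. Signaling through the plant is never charged to the budget.

The team *plays the gain* $K'=[K'_1,\dots,K'_N]$ by setting $u_i=K'_ix_i$. As observed in [1, Lemma 1], playing $K$ attains the centralized optimal cost. Regret therefore measures only the cost of learning.

**Assumption 1:** *Numbers $\kappa\ge2$, $\beta>0$ and a gain $K_0$ with $\|K_0\|\le\kappa$ are given. The eigenvalues of $Q$ and $R$ lie in $[1,\kappa]$. The plant belongs to the compact class $\mathcal M$ defined by*

$$\|A\|,\|B\|\le\kappa,\qquad \|(A+BK_0)^h\|\le\kappa(1-1/\kappa)^h\ \ (h\ge0),\qquad \min_i\|B_i\|_F\ge\beta .$$

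The last condition says that the input reaches every block. The model of [1] has $N=2$ and block-diagonal $A,B$.

Comparison with the cost of $K_0$ gives $\|P\|\le C$. The identity $P=Q+K^\top RK+(A+BK)^\top P(A+BK)$ then gives $\|K\|\le C$. It also shows that every $L'$ with $\|L'-(A+BK)\|\le c$ satisfies $L'^\top PL'\preceq P-I/2$. Hence

$$\|L'^h\|\le C\rho^h\qquad(h\ge0), \tag{4}$$

where $\rho\in(0,1)$ depends only on $\kappa$.

**Definition 2 (Reception Cost):**

$$\Phi(B)=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \sum_{i=1}^N\frac{n_i}{\operatorname{tr}(B_iXB_i^\top)}. \tag{5}$$

The denominator is the power that agent $i$ receives from a unit-power input with covariance $X$. These powers sum to at most $\|B\|^2$. The Cauchy–Schwarz inequality and the choice $X=I/d$ give

$$\frac{(\sum_i\sqrt{n_i})^2}{\|B\|^2}\le\Phi(B)\le\sum_i\frac{d\,n_i}{\|B_i\|_F^2}. \tag{6}$$

For one agent, $\Phi(B)=n/\|B\|^2$. For $N$ equal blocks it is at least $N$ times as large.

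## IV. Adaptive Algorithm

We call the algorithm AirCE (over-the-air certainty equivalence). It rests on three ideas.

**Key Idea 1, Few Products Suffice:** Given a rough model, one linear correction gives an accurate gain, as in classical one-step estimation. The correction depends on the joint covariance of the data only through products with known vectors. In effect only $\mathcal O(d)$ such products matter.

**Key Idea 2, The Plant Adds and Broadcasts:** A linear function of the joint data is a sum of local terms. If the agents inject these terms together, each hears a noisy copy of the sum. Correlating that copy with its own data gives the agent its block of a covariance-vector product.

**Key Idea 3, Exact Messages Are Rare:** The rough model and the finished products are sent reliably by large input pulses. They take so few bits that their cost is of lower order.

### A. AirCE Algorithm

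Let $\ell=\lceil\log^2T\rceil$. In an *idle* step, the agents play the current gain and add nothing.

**Announcements:** To announce a bit, the team plays $K_0$ for $d$ slots. Slot $j$ consists of $\ell$ idle steps and one signaling step. If the bit is 1, the sender adds $\ell e_j$ to its action in the signaling step, where $e_j$ is the $j$th coordinate vector. Agent $i$ decodes 1 if $|x_i|>\log T$ immediately after some signaling step. A real number is announced by clipping it to $[-T,T]$, rounding it to a multiple of $1/T$, and sending its $\mathcal O(\log T)$ bits.

**Warm-up:** For $k_0=\lceil\sqrt{nT}\rceil$ steps the team plays $K_0$, and agent 1 adds shared independent vectors $\eta(t)\sim\mathcal N(0,I_d)$. Each agent then announces

$$\bar B_i=\frac1{k_0}\sum_{t=1}^{k_0}x_i(t+1)\eta(t)^\top$$

and its first $\lceil T^{1/3}\rceil$ observations. From these observations all agents compute the least squares estimate $\bar L_0$ of $A+BK_0$. They set

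$$\bar A=\bar L_0-\bar BK_0,\qquad\bar\theta=(\bar A,\bar B),\qquad\bar K=K(\bar\theta),\qquad\bar L=\bar A+\bar B\bar K .$$

Let $\bar P,\bar\Psi$ be given by (2) for $\bar\theta$.

**Recording:** The team plays $\bar K$. After $\ell$ idle steps it records $z(t)=(x(t),x(t+1))$ for $\tau=\lceil T^{2/3}\rceil$ steps. Agent $i$ holds the $2n_i$ coordinates $z_i(t)$, and we index blocks of other vectors in $\mathbb R^{2n}$ in the same way. With $\bar\Sigma=\sum_{h\ge0}\bar L^h(\bar L^h)^\top$, define

$$\hat\Gamma=\frac1\tau\sum_tz(t)z(t)^\top,\qquad \bar\Gamma=\begin{bmatrix}\bar\Sigma&\bar\Sigma\bar L^\top\\ \bar L\bar\Sigma&\bar\Sigma\end{bmatrix},\qquad \Delta=\hat\Gamma-\bar\Gamma .$$

No agent knows $\Delta$. All agents know

$$J=[-\bar L,\ I],\qquad F=\begin{bmatrix}\bar\Sigma^{-1}\\0\end{bmatrix},\qquad Y_h=J^\top\bar P\bar L^h\bar B,\qquad Y'_h=F\bar L^h\bar B .$$

The correction they need is

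$$\mathcal L=-\bar\Psi^{-1}\sum_{h=0}^{\ell-1}\Big[(\Delta Y_h)^\top F\bar L^h+(\Delta Y'_h)^\top J^\top\bar P\bar L^{h+1}\Big]. \tag{7}$$

**Computation:** For each $h<\ell$, normalize each nonzero column of $Y_h$ and $Y_h'$ to a unit vector $a$. The team estimates $\Delta a$ from $\lceil k\rho^h\rceil$ trials, with $k$ specified below.

Each trial uses fresh shared randomness and starts with a fair sign $\sigma$.

- If $\sigma=1$, set $\zeta=\tau^{-1/2}\sum_t\chi_tz(t)$, with independent standard Gaussians $\chi_t$. Given the record, $\zeta\sim\mathcal N(0,\hat\Gamma)$.
- If $\sigma=-1$, draw $\zeta\sim\mathcal N(0,\bar\Gamma)$.

In both cases agent $i$ knows $\zeta_i$. It obtains a noisy copy $y_i$ of $s=a^\top\zeta$, and estimates $(\Delta a)_i$ by averaging $2\sigma y_i\zeta_i$ over the trials. There are two ways to obtain $y_i$.

*Plant version.* Let $k=\sqrt{\Phi(\bar B)T}$. Let $X$ attain (5) for $\bar B$, and put $g_i=\operatorname{tr}(\bar B_iX\bar B_i^\top)$. The phase starts with $\ell$ idle steps under $\bar K$. Each trial then takes one step. With a shared $\eta\sim\mathcal N(0,X)$,

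$$u_i(t)=\bar K_ix_i(t)+(a_i^\top\zeta_i)\,\eta,\qquad y_i=\langle\bar B_i\eta,\ x_i(t+1)\rangle/g_i . \tag{8}$$

*Link version, for $b\ge\sqrt T$.* Replace $b$ by $\min\{b,T\}$ and let $k=c_0b/(Nd)$, with a small constant $c_0$. Each agent with $a_i\ne0$ rounds $a_i^\top\zeta_i/|a_i|$ to an adjacent integer $j_i$, independently and without bias, and sends it to agent 1. Agent 1 rounds $\sum_i|a_i|j_i$ in the same way and returns the result to everyone as $y_i$. Integers are written in unary with a sign. Each of the $2(N-1)$ directed links has a prearranged allotment of $\lfloor b/(2N)\rfloor$ bits, and any overflow is dropped.

**Certainty Equivalence:** The agents announce their averages and substitute them into (7), obtaining $\hat{\mathcal L}$. They project $\bar K+\hat{\mathcal L}$ onto the Frobenius ball of radius $T^{-1/7}$ about $\bar K$. They play the resulting gain $\hat K$ until time $T$.

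**Safety rule:** If a prescribed action is undefined, or differs from $K_{0,i}x_i(t)$ by more than $T$ in norm, agent $i$ plays $K_{0,i}x_i(t)$ instead.

> **Algorithm 1: AirCE**
> 1. Excite the plant under $K_0$ and agree on $\bar\theta$ by announcements.
> 2. Play $\bar K$ and record local states.
> 3. Estimate the products in (7), through the plant or the links.
> 4. Announce the estimates, form $\hat K$, and play it until time $T$.

## V. Convergence and Regret Analysis

Throughout this section, $T$ is large.

**Lemma 1:** *An announcement of one bit, started from a state of size $\tilde{\mathcal O}(1)$, is decoded correctly by all agents with overwhelming probability.*

*Proof:* After signaling step $j$, the state is the sum of three terms. The first is $\ell Be_j$ times the bit. The second is a centered Gaussian vector with covariance at most $CI$, whose norm is below $\frac12\log T$ with overwhelming probability. The third comes from the initial state and earlier pulses, and is $o(1)$ because of the idle steps. For each $i$, some $j$ satisfies $\ell|B_ie_j|\ge\ell\beta/\sqrt d>2\log T$. ∎

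We first analyze the *ideal run*, in which decoding is correct, links do not overflow and the safety rule is switched off. Put $L=A+B\bar K$. Let $\Sigma$ and $\Gamma$ be the true stationary covariances of $x(t)$ and $z(t)$ under $\bar K$.

In a stable Gaussian system, an entry of an empirical second-moment matrix over $m$ steps is a Gaussian quadratic form. Its matrix has operator norm $\mathcal O(1/m)$ and Frobenius norm $\mathcal O(m^{-1/2})$. By the Hanson–Wright inequality [17], the entry is within $\tilde{\mathcal O}(m^{-1/2})$ of its stationary mean with overwhelming probability.

Apply this to the warm-up, where the stationary state covariance is at least $I$. Then apply it conditionally to the recording phase, which is stable by (4). With overwhelming probability,

$$\|\bar\theta-\theta\|=\tilde{\mathcal O}(T^{-1/6}),\qquad\|\hat\Gamma-\Gamma\|=\tilde{\mathcal O}(T^{-1/3}), \tag{9}$$

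and all states up to the end of the recording are $\tilde{\mathcal O}(1)$. Call this event $\mathcal G$.

The maps $P(\theta)$ and $K(\theta)$ are smooth near $\mathcal M$ by the implicit function theorem, because the linearization of (2) in $P$ is an invertible Lyapunov operator. On $\mathcal G$, therefore, (4) applies to $L$, $\bar L$ and $A+B\hat K$. Moreover,

$$\|\hat\Gamma\|,\|\bar\Gamma\|,\|\bar P\|,\|J\|,\|F\|\le C,\qquad\|Y_h\|,\|Y_h'\|\le C\rho^h,\qquad\|\Delta\|=\tilde{\mathcal O}(T^{-1/6}). \tag{10}$$

**Lemma 2:** *On $\mathcal G$,*

$$\|K-\bar K-\mathcal L\|_F\le C\|B-\bar B\|_F+\tilde{\mathcal O}(T^{-1/3}).$$

*Proof:* Differentiate the identities

$$RK+B^\top P(A+BK)=0,\qquad P=Q+K^\top RK+(A+BK)^\top P(A+BK)$$

at $\bar\theta$ in the direction $\theta-\bar\theta$. Write $D=(A-\bar A)+(B-\bar B)\bar K=L-\bar L$. In the second identity the terms in $\dot K$ cancel, by the first identity. We obtain

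$$\dot P=\sum_{h\ge0}(\bar L^h)^\top\big(D^\top\bar P\bar L+\bar L^\top\bar PD\big)\bar L^h,$$

$$-\bar\Psi\dot K=(B-\bar B)^\top\bar P\bar L+\bar B^\top\bar PD+\bar B^\top\dot P\bar L .$$

The first term on the right has Frobenius norm at most $C\|B-\bar B\|_F$. The other two sum to

$$\sum_{h\ge0}\Big[(\bar P\bar L^h\bar B)^\top D\bar L^h+(D\bar L^h\bar B)^\top\bar P\bar L^{h+1}\Big]. \tag{11}$$

Now $J\bar\Gamma F=0$ and $J\Gamma F=D\Sigma\bar\Sigma^{-1}$. Both $D$ and $\Sigma-\bar\Sigma$ are $\tilde{\mathcal O}(T^{-1/6})$, so (9) gives $J\Delta F=D+\tilde{\mathcal O}(T^{-1/3})$.

Replacing $D$ by $J\Delta F$ in (11) and dropping the terms with $h\ge\ell$ yields $-\bar\Psi\mathcal L$. The dropped terms are $\mathcal O(\rho^\ell)$. Finally, Taylor's theorem gives $K-\bar K-\dot K=\tilde{\mathcal O}(T^{-1/3})$. ∎

**Lemma 3:** *Condition on a history in $\mathcal G$, and consider the estimate of $\Delta a$ from $r$ trials.*

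*(a) In the plant version, its mean squared error is at most $C\Phi(B)/r+\tilde{\mathcal O}(T^{-2/3})$. Each trial has $\mathbb E|v(t)|^2\le C$.*

*(b) In the link version, its mean squared error is at most $Cn/r$. With overwhelming probability, all trials of the phase fit in the allotments.*

*Proof:* By construction, $\mathbb E[2\sigma s\zeta_i]=(\Delta a)_i$. By (10) and Gaussian fourth moments,

$$\mathbb Es^2\le C,\qquad\mathbb E\big[(1+s^2)|\zeta_i|^2\big]\le Cn_i. \tag{12}$$

(a) By (6), $\Phi(B)$ and $\Phi(\bar B)$ are $\mathcal O(1)$. The denominators at their minimizers are therefore bounded away from zero. It follows that $\Phi(\bar B)/\Phi(B)\to1$ and

$$\gamma_i:=\operatorname{tr}(B_iX\bar B_i^\top)/g_i=1+\tilde{\mathcal O}(T^{-1/6}).$$

Under (8), $x(t+1)=Lx(t)+w(t)+sB\eta$. The driving terms are independent across steps, centered, and have covariance at most $CI$. Together with the initial idle steps, this gives $\mathbb Ex(t)x(t)^\top\preceq CI$. Hence

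$$\mathbb E|v(t)|^2\le C\|\bar K-K\|_F^2+C\operatorname{tr}X\le C.$$

The vector $Lx(t)+w(t)$ is independent of $(\sigma,\zeta,\eta)$. Given the past and $(\sigma,\zeta)$, the mean of $y_i$ is thus $\gamma_is$. Also,

$$\mathbb E\langle\bar B_i\eta,B_i\eta\rangle^2\le3g_i\operatorname{tr}(B_iXB_i^\top)\le6g_i^2,$$

so $\mathbb E[y_i^2\mid\zeta]\le C(1/g_i+s^2)$. Since $g_i\le C$, (12) gives $\mathbb E|y_i\zeta_i|^2\le Cn_i/g_i$.

The vectors $2\sigma y_i\zeta_i-\gamma_i(\Delta a)_i$ are martingale differences across trials. Their averages have total mean square at most $C\sum_in_i/(rg_i)=C\Phi(\bar B)/r$. The squared bias is at most $\max_i|\gamma_i-1|^2\|\Delta\|^2=\tilde{\mathcal O}(T^{-2/3})$.

(b) The roundings are unbiased and $\sum_i|a_i|^2=1$. Hence $\mathbb E[y_i\mid\sigma,\zeta]=s$ and $\mathbb E[y_i^2\mid\sigma,\zeta]\le s^2+1$. The error bound follows from (12).

On each link the code lengths are independent across trials, have mean at most $C$, and have Gaussian tails. There are at most $Cdk+2d\ell\le Cc_0b/N$ trials. For small $c_0$, the allotment is exceeded with probability $e^{-\Omega(b)}$, and $b\ge\sqrt T$. ∎

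**Theorem 1 (Regret Bound):** *Under Assumption 1, the following hold uniformly over $\theta\in\mathcal M$.*

*(a) The plant version sends no messages and satisfies*

$$\mathcal R_\theta(T)\le Cd\sqrt{\Phi(B)T}+\tilde{\mathcal O}(T^{1/3}).$$

*(b) For $b\ge\sqrt T$, the link version has budget $b$ and satisfies*

$$\mathcal R_\theta(T)\le Cd\sqrt{nT}+CNd^2nT/b+\tilde{\mathcal O}(T^{1/3}).$$

*Proof:* By (3), it suffices to bound $\sum_t\mathbb E|v(t)|^2$.

On $\mathcal G$, the ideal run switches a bounded number of times between stable gains. Its states, actions and announced numbers are all $\tilde{\mathcal O}(1)$ with overwhelming probability. By Lemmas 1 and 3, the actual run equals the ideal run with overwhelming probability. The safety rule ensures $\mathbb E|v(t)|^4=\mathcal O(T^4)$ in the actual run. By Cauchy–Schwarz, all exceptional events together contribute $o(1)$. We may therefore work in the ideal run on $\mathcal G$.

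The first three phases last $\tilde{\mathcal O}(T^{2/3})$ steps. The contributions before $\hat K$ is played are as follows.

- The warm-up contributes at most $Cdk_0$, since the state covariance is at most $CI$ and $\|K_0-K\|_F^2\le Cd$.
- Announcements and idle steps contribute $\tilde{\mathcal O}(T^{1/3})$.
- Recording contributes $\tau\cdot\tilde{\mathcal O}(T^{-1/3})=\tilde{\mathcal O}(T^{1/3})$.
- The trials contribute at most $Cdk+Cd\ell$ in the plant version, and nothing in the link version.

It remains to bound the error of $\hat K$. Up to rounding, $\bar B-B$ is the average of the $k_0$ martingale differences

$$\big((A+BK_0)x(t)+w(t)\big)\eta(t)^\top+B\big(\eta(t)\eta(t)^\top-I\big).$$

Each has mean squared Frobenius norm at most $Cnd$. Thus $\mathbb E\|\bar B-B\|_F^2\le Cnd/k_0$.

Let $V=\Phi(B)$ in the plant version and $V=n$ in the link version. By (7), (10), Lemma 3 and Minkowski's inequality,

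$$\big(\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F^2\big)^{1/2}\le C\sum_{h\ge0}\rho^h\sqrt{\frac{dV}{k\rho^h}}+\tilde{\mathcal O}(T^{-1/3})\le C\sqrt{\frac{dV}k}+\tilde{\mathcal O}(T^{-1/3}).$$

The projection ball contains $K$, so projection does not increase the error. Lemma 2 now gives

$$\mathbb E\big[\|\hat K-K\|_F^2\,\mathbf 1_{\mathcal G}\big]\le C\Big(\frac{dV}k+\frac{nd}{k_0}\Big)+\tilde{\mathcal O}(T^{-2/3}).$$

By (4), the final phase contributes at most $CT$ times this quantity, plus $\tilde{\mathcal O}(1)$. Substituting $k_0$ and $k$ proves both bounds. In (a) we also use $n\le\kappa^2\Phi(B)$, which follows from (6). ∎

## VI. Lower Bounds and the Minimax Regret

Regret controls only the sum of the actions. Individual actions may be arbitrarily large and cancel, so a lower bound cannot assume a power constraint on each agent. We instead represent the closed loop as a conversation between one agent and the rest of the team. Given this conversation the two sides are independent, and their fluctuations cannot cancel.

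### A. The information available to one agent

**Lemma 4:** *Let $y,z$ be independent $\mathcal N(0,I_m)$ vectors that are also conditionally independent given $\Pi$. Then*

$$\mathbb E\big\langle\mathbb E[y\mid\Pi],z\big\rangle^2\le2I(y;\Pi)+2I(z;\Pi).$$

*Proof:* Assume the right side is finite. Let $S_y,S_z$ be the conditional second-moment matrices and $C_y,C_z$ the conditional covariances. The two independence assumptions give $m=\mathbb E\langle y,z\rangle^2=\mathbb E\operatorname{tr}(S_yS_z)$. The left side therefore equals

$$m-\mathbb E\operatorname{tr}(C_yS_z)\le m-\mathbb E\operatorname{tr}(C_yC_z)\le-\mathbb E\log\det C_y-\mathbb E\log\det C_z .$$

The last step applies $1-s\le-\log s$ to the eigenvalues of $C_yC_z$. Gaussians maximize entropy for a given covariance, so $-\mathbb E\log\det C_y\le2I(y;\Pi)$, and likewise for $z$. ∎

We now define the hard plants. Fix $B$ with $\|B\|\le\kappa$, and suppose $N\ge2$ and $n_i\ge2d$. After an orthogonal change of coordinates within each block, write $x_i=(p_i,q_i)$, where $p_i\in\mathbb R^d$ and the rows of $B$ belonging to $q_i$ vanish. The dimension of $q_i$ is $m_i=n_i-d\ge n_i/2$. We identify $B_i$ with its remaining $d$ rows.

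Let $B^{(i)}$ be $B$ with block $i$ set to zero. For matrices $\Theta_i\in\mathbb R^{d\times m_i}$, define $A=A_\Theta$ by

$$Ax=\sum_iB^{(i)}\Theta_iq_i .$$

Then $\|A\|\le\kappa\|\Theta\|_F$. The vectors $q(t)$, $t\ge2$, are independent standard Gaussians, and

$$p_i(t+1)=\mu_i(t)+\varepsilon_i(t),\qquad\mu_i=B_i\Big(u+\sum_{j\ne i}\Theta_jq_j\Big), \tag{13}$$

where $\varepsilon$ is standard Gaussian noise independent of $q$. The matrix $\Theta_i$ describes how agent $i$'s block drives the other blocks. Agent $i$ sees the cause, and only the other agents see the effect.

Since $A^2=0$ and $AB=0$, the solution of (2) is

$$P=Q+A^\top(Q-QB\Psi^{-1}B^\top Q)A,\qquad\Psi=R+B^\top QB.$$

Indeed, this matrix is positive definite and satisfies $PA=QA$ and $PB=QB$. Consequently,

$$Kx=-\Psi^{-1}\sum_iG_i\Theta_iq_i,\qquad G_i=B^\top QB^{(i)}. \tag{14}$$

Apply (3) with horizon $T-1$ and add the last step. The form $x^\top(P-Q)x$ depends only on $q$, so its mean at time $T$ is $\operatorname{tr}(P-Q)$. For $\|A\|\le1/2$ we obtain

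$$\mathcal R_\theta(T)\ge\sum_{t<T}\mathbb E|v(t)|^2-Cn. \tag{15}$$

If the sum is infinite, so is the regret.

Given $\omega$, all actions and messages are functions of the trajectory that do not depend on $\Theta$. The score of the trajectory with respect to $\Theta_i$ is therefore

$$S_i=\sum_{t=2}^{T-1}B_{-i}^\top\varepsilon_{-i}(t)\,q_i(t)^\top,$$

where the index $-i$ stacks the blocks other than $i$. Let $\mathcal V_i=(\omega,x_i(1),\dots,x_i(T),M_i)$ be the view of agent $i$. Its total Fisher information about $\Theta_i$ is

$$\mathcal I_i=\mathbb E\big\|\mathbb E[S_i\mid\mathcal V_i]\big\|_F^2 .$$

**Lemma 5:** *For every policy and every $\Theta$, with $b_i=H(M_i\mid\omega)$,*

$$\mathcal I_i\le C\Big(n_i\sum_{t<T}\mathbb E|\mu_i(t)|^2+d\sum_{t<T}\mathbb E|\mu(t)|^2+n_ib_i\Big).$$

*Proof:* Fix $\Theta$ and $i$, and assume the right side is finite. Write $\varepsilon_{-i}=(W+\xi)/\sqrt2$, with independent standard Gaussian sequences $W$ and $\xi$.

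Party 1 holds the sequence $q_i$ and runs agent $i$. Party 2 holds $(q_{-i},W)$ and runs all other agents. Their transcript $\Pi$ starts with $\omega$. At each time it records the messages that cross between the parties, followed by

$$\alpha_1(t)+\xi(t)/\sqrt2\qquad\text{and}\qquad\alpha_2(t)+\varepsilon_i(t), \tag{16}$$

where

$$\alpha_1=B_{-i}(u_i+\Theta_iq_i),\qquad\alpha_2=B_i\sum_{j\ne i}(u_j+\Theta_jq_j).$$

Party 1 can compute $\alpha_1$ and $\mu_i-\alpha_2=B_iu_i$. Party 2 can compute $\alpha_2$ and $\mu_{-i}-\alpha_1$. By (13), each party recovers its next observations from (16) and its own data. This reproduces the closed loop exactly, and $\mathcal V_i$ is a function of $(q_i,\Pi)$.

Each entry of $\Pi$ is generated from earlier entries, the data of one party, and possibly fresh noise. The likelihood of any initial segment of $\Pi$ thus factors into a function of $q_i$ and a function of $(q_{-i},W)$. Hence the two parties' data are conditionally independent given any initial segment. This is the rectangle property of communication protocols.

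In particular, given the transcript preceding either entry in (16), $\alpha_2$ and $\mu_i-\alpha_2$ are independent, and so are $\alpha_1$ and $\mu_{-i}-\alpha_1$. Variances of independent terms add. The expected conditional variances of $\alpha_2$ and $\alpha_1$, summed over coordinates, are therefore at most $\mathbb E|\mu_i|^2$ and $\mathbb E|\mu_{-i}|^2$.

A signal of total variance $s$ in Gaussian noise of covariance $s_0I$ carries at most $s/(2s_0)$ nats. An entry generated by one party carries no further information about the other party's data. The messages contribute at most $b_i$ in total. The chain rule gives

$$\begin{aligned}I_1&:=I(q_i;\Pi)\le\sum_{t<T}\mathbb E|\mu(t)|^2+b_i,\\ I_2&:=I(q_{-i},W;\Pi)\le\sum_{t<T}\mathbb E|\mu_i(t)|^2+b_i.\end{aligned} \tag{17}$$

Factor $B_{-i}^\top=UO$, where $\|U\|\le\kappa$ and $O$ has $d$ orthonormal rows. Let $y^1,\dots,y^d\in\mathbb R^{T-2}$ be the coordinate time series of $OW(t)$ for $2\le t<T$. Let $z^1,\dots,z^{m_i}$ be those of $q_i(t)$. These vectors are independent standard Gaussians.

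The sequence $W-\xi$ is independent of the seed and the trajectory. Replacing $\varepsilon_{-i}$ by $\sqrt2\,W$ in $S_i$ therefore does not change $\mathbb E[S_i\mid\mathcal V_i]$. Condition further on $(q_i,\Pi)$, and use Jensen's inequality and conditional independence. This gives

$$\mathcal I_i\le2\kappa^2\sum_{j=1}^d\sum_{l=1}^{m_i}\mathbb E\big\langle\mathbb E[y^j\mid\Pi],z^l\big\rangle^2 .$$

Independence gives $\sum_jI(y^j;\Pi)\le I_2$ and $\sum_lI(z^l;\Pi)\le I_1$. By Lemma 4,

$$\mathcal I_i\le4\kappa^2(m_iI_2+dI_1).$$

Substituting (17) finishes the proof. ∎

### B. The regret lower bound

**Theorem 2 (Lower Bound):** *Let $N\ge2$, let $n_i\ge2d$ for all $i$, and let $Q,R$ be as in Assumption 1. Fix any $B$ with $\|B\|\le\kappa$ and $\|B\|_F^2\ge d/\kappa$. Consider any policy with budget $b$, which may depend on $B$.*

*(a) If $n_i=n/N\ge Nd$ for all $i$ and $T\ge CNd^2n$, then*

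$$\sup_{\|A\|\le1/2}\mathcal R_{(A,B)}(T)\ge c\min\Big\{d\sqrt{NnT},\ \frac{Nd^2nT}b\Big\}-Cn .$$

*(b) Suppose that $n_i\|B_i\|_F^2\ge d^2$ and $\langle B_i,(QB)_i\rangle\le\frac34\langle B,QB\rangle$ for all $i$. If $T\ge Cd^2\Phi(B)$ and $b\le d\sqrt{\Phi(B)T}\,\min_i\|B_i\|^2$, then*

$$\sup_{\|A\|\le1/2}\mathcal R_{(A,B)}(T)\ge c\,d\sqrt{\Phi(B)T}-Cn .$$

*Proof:* **Step 1: Weights.** We choose $\lambda_i>0$ such that, with $\Lambda=\sum_in_i\lambda_i$,

$$\sum_in_i\lambda_i^2B_i^\top B_i\preceq\Lambda I,\qquad d\sum_i\lambda_i^2\le\Lambda,\qquad\sum_in_i\lambda_i|\operatorname{tr}G_i|\ge\tfrac14\Lambda\|B\|_F^2. \tag{18}$$

Put $\nu=\max_in_i\lambda_i^2/\Lambda$. Note that $\operatorname{tr}G_i=\langle B,QB\rangle-\langle B_i,(QB)_i\rangle$.

In case (a), take $\lambda_i=N/\kappa^2$. Then $\Lambda=Nn/\kappa^2$ and $\nu=\kappa^{-2}$. The three conditions follow, respectively, from $\|B\|\le\kappa$, from $n\ge N^2d$, and from $\sum_i\operatorname{tr}G_i=(N-1)\langle B,QB\rangle$.

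In case (b), let $X_*$ attain (5) and take $\lambda_i=1/\operatorname{tr}(B_iX_*B_i^\top)$. Then $\Lambda=\Phi(B)$. Differentiating the objective from $X_*$ toward any feasible $X$ gives

$$\sum_in_i\lambda_i^2\operatorname{tr}(B_iXB_i^\top)\le\Lambda .$$

This is the first condition, and it implies $\nu\le\max_i\|B_i\|^{-2}$. Taking $X=I/d$ and using $n_i\|B_i\|_F^2\ge d^2$ gives the second. The third follows from the hypothesis on $QB$.

**Step 2: Prior.** Set

$$\mathcal E=d\sqrt{\Lambda T}+\nu b,\qquad\delta_i^2=d\lambda_i/\mathcal E.$$

Draw the entries of $\Theta$ independently, those of $\Theta_i$ with density $\delta_i^{-1}\cos^2(\pi s/(2\delta_i))$ on $[-\delta_i,\delta_i]$. This density has Fisher information $\pi^2/\delta_i^2$. On the support of the prior,

$$\|\Theta\|_F^2\le d^2\Lambda/\mathcal E\le\min\big\{\mathcal E/T,\ d\sqrt{\Lambda/T}\big\}. \tag{19}$$

The assumption on $T$ thus ensures $\|A_\Theta\|\le1/2$. From now on, expectations include the prior. Let $\mathcal D=\sum_{t<T}\mathbb E|v(t)|^2$. By (15), we may assume that $\mathcal D$ is finite.

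**Step 3: Total information.** Put $r=u+\sum_j\Theta_jq_j$, so that $\mu_i=B_i(r-\Theta_iq_i)$. By (14) and (19), $\sum_{t<T}\mathbb E|r(t)|^2\le C(\mathcal D+\mathcal E)$.

If numbers $a_i\ge0$ satisfy $\sum_ia_iB_i^\top B_i\preceq I$, then

$$\sum_ia_i|\mu_i|^2\le2|r|^2+2\sum_i|\Theta_iq_i|^2 .$$

Use this with $a_i=n_i\lambda_i^2/\Lambda$ for the first term of Lemma 5, and with $a_i=\kappa^{-2}$ for the second. For the third term, $\sum_i\lambda_i^2n_ib_i\le2\nu\Lambda b$. Together with (18) and the choice of $\delta_i$, this yields

$$\sum_i\lambda_i^2\Big(\mathbb E\,\mathcal I_i+\frac{\pi^2dm_i}{\delta_i^2}\Big)\le C\Lambda(\mathcal D+\mathcal E). \tag{20}$$

**Step 4: Each agent must estimate its own gain.** Fix $2\le t<T$, and let $\mathcal F_t$ be generated by $\Theta$, $\omega$, $x(1),\dots,x(t-1)$ and $p(t)$. The vector $q(t)$ is standard Gaussian and independent of $\mathcal F_t$. Each $u_j(t)$ depends on $q(t)$ only through $q_j(t)$. Given $\mathcal F_t$, the actions are therefore independent, and each is square integrable because their sum is. Define

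$$Z_i=-\Psi\,\mathbb E[u_i(t)q_i(t)^\top\mid\mathcal F_t].$$

This is a Gaussian integral of agent $i$'s decision rule over the argument $q_i(t)$. It is thus a function of $\mathcal V_i$ that does not depend on $\Theta$.

By (14), $\mathbb E[v(t)q_i(t)^\top\mid\mathcal F_t]=-\Psi^{-1}(Z_i-G_i\Theta_i)$. Bessel's inequality gives

$$\mathbb E|v(t)|^2\ge c\sum_i\mathbb E\|Z_i-G_i\Theta_i\|_F^2. \tag{21}$$

**Step 5: The van Trees argument.** Let $f$ be the prior density, which vanishes on the boundary of its support. Integrating by parts in $\Theta_i$, for a fixed seed and trajectory, gives

$$\mathbb E\big\langle Z_i-G_i\Theta_i,\ S_i+\nabla_{\Theta_i}\log f\big\rangle=m_i\operatorname{tr}G_i .$$

Both factors are square integrable, which justifies the exchange of integrals. The first factor is a function of $(\Theta,\mathcal V_i)$, so $S_i$ may be replaced by $\mathbb E[S_i\mid\Theta,\mathcal V_i]$. Since $\mathbb E[S_i\mid\Theta]=0$, Cauchy–Schwarz gives

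$$m_i|\operatorname{tr}G_i|\le\big(\mathbb E\|Z_i-G_i\Theta_i\|_F^2\big)^{1/2}\Big(\mathbb E\,\mathcal I_i+\frac{\pi^2dm_i}{\delta_i^2}\Big)^{1/2}.$$

Multiply by $\lambda_i$ and sum over $i$. By (18), the left side is at least $cd\Lambda$. Applying Cauchy–Schwarz to the right side, and then (20) and (21), gives

$$\mathbb E|v(t)|^2\ge\frac{cd^2\Lambda}{\mathcal D+\mathcal E}.$$

Summing over $t$ yields $\mathcal D(\mathcal D+\mathcal E)\ge cd^2\Lambda T$. Because $\mathcal E^2\ge d^2\Lambda T$, it follows that

$$\mathcal D\ge\frac{cd^2\Lambda T}{d\sqrt{\Lambda T}+\nu b}.$$

Now use (15) and the values of $\Lambda$ and $\nu$ from Step 1. ∎

Part (b) matches Theorem 1(a), so $\Phi(B)$ gives the correct dependence on the input matrix throughout that class. Both parts hold with $B$ known, a setting in which a central controller has polylogarithmic regret [5].

### C. The minimax regret

Let $\mathcal M_0$ be the class of plants with

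$$\|A\|\le\tfrac12,\qquad\|B\|\le2,\qquad\|B_i\|_F^2\ge\frac d{2N}\quad\text{for all }i .$$

Let $\mathcal R^*(T,b)$ be the infimum of $\sup_{\theta\in\mathcal M_0}\mathcal R_\theta(T)$ over all policies with budget $b$.

**Theorem 3 (Price of Decentralization):** *Let $N\ge2$ and $n_i=n/N\ge Nd$, with $Q,R$ as in Assumption 1. For all large $T$ and every $b\ge0$,*

$$c\ \le\ \frac{\mathcal R^*(T,b)}{d\sqrt{nT}+\min\{d\sqrt{NnT},\ Nd^2nT/b\}}\ \le\ C .$$

*Proof:* The class $\mathcal M_0$ satisfies Assumption 1 with $K_0=0$, and (6) gives $\Phi(B)\le2Nn$ on it. If the first term attains the minimum, use Theorem 1(a). Otherwise $b\ge\sqrt T$, and Theorem 1(b) applies. This proves the upper bound.

For the lower bound, take $B_i=N^{-1/2}[I_d,\ 0]^\top$, so that $B^\top B=I$. Theorem 2(a) supplies the minimum in the denominator.

The plant $(I/4,B)$ is interior to $\mathcal M_0$. Its optimal closed loop is $\frac14(I+BR^{-1}B^\top P)^{-1}$, whose smallest singular value is at least $c$. A change of input coordinates makes $R=I$, and a central controller can simulate any team policy. Fact 1 therefore gives $\mathcal R^*(T,b)\ge cd\sqrt{nT}$. The larger of the two lower bounds is at least half their sum. ∎

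The lower bounds are worst-case statements over coupled plants, and do not apply when $A$ is known to be block diagonal. The hard plants of Theorem 2 do, however, lie within $\mathcal O(T^{-1/4})$ of the decoupled matrix $A=0$, and $B$ may be block diagonal. An unknown coupling of that size is enough to force the factor $\sqrt N$.

The condition $n_i\ge Nd$ is used only for the second inequality in (18). Theorem 1 has no such restriction. Whether its rate is optimal for smaller blocks is left open.
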